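# A short proof of Stein's phenomenon for normal means restricted to a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-variate normal mean is to be estimated under quadratic loss when the covariance matrix is the identity and the mean is restricted to a cone. For polyhedral cones with linearly independent constraints and $p\ge3$, a theorem of Tsukuma and Kubokawa states that the generalized Bayes estimator against the uniform prior is dominated by its James–Stein modification with any constant $0<a\le2(p-2)$. This paper gives a short, self-contained proof, which needs no correlation inequality, boundary integral or division into cases. It applies to every closed convex cone with nonempty interior other than the whole space, and it gives strict improvement at every parameter value. For the same cones, the two lemmas used in the proof also yield minimaxity in every dimension and admissibility for $p\le2$.

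*AMS subject classification:* primary 62C15, 62F30; secondary 62C10, 62C20

*Keywords:* Admissibility; Convex cone; Generalized Bayes estimator; Inadmissibility; James–Stein estimator; Log-concavity; Minimaxity

## 1. Introduction

The posterior mean against a uniform prior is a natural estimator of a restricted normal mean. Katz [11] established its minimaxity and admissibility on a half-line, and Hartigan [7] showed that on a convex set its risk never exceeds that of the unbiased estimator. Tsukuma and Kubokawa [16] extended the Stein phenomenon to this estimator on polyhedral cones. Their minimaxity argument was later simplified and generalized by Marchand and Strawderman [12]. Our aim is to simplify the proof of their main result, the dominance theorem [16, Theorem 3.1], of which we know no other published proof.

Let $X\sim\mathcal N_p(\theta,I_p)$, and evaluate an estimator $\delta$ by the risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. We assume throughout that

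**(K)** $\theta$ is restricted to $P=\alpha_*+K$, where $\alpha_*$ is known and $K\ne\mathbb R^p$ is a closed convex cone with vertex $0$ and nonempty interior.

The restriction in [16] is $P=\{\theta\mid\mathbf R\theta\le\alpha\}$, where $\mathbf R$ is a $q\times p$ matrix of rank $q\ge1$. It includes the positive orthant and the simple, tree and umbrella orders. It satisfies (K) with $\alpha_*=\mathbf R^\top(\mathbf R\mathbf R^\top)^{-1}\alpha$ and $K=\{\xi\mid\mathbf R\xi\le0\}$, the interior being nonempty because $\mathbf R\xi=(-1,\dots,-1)^\top$ has a solution.

With $\phi$ denoting the $\mathcal N_p(0,I_p)$ density, the generalized Bayes estimator and its shrinkage version are

$$
\delta^{\rm GB}(x)=\frac{\int_P\xi\,\phi(\xi-x)\,{\rm d}\xi}{\int_P\phi(\xi-x)\,{\rm d}\xi},\qquad
\delta^{\rm SH}=\alpha_*+\Big\{1-\frac a{\|\delta^{\rm GB}-\alpha_*\|^2}\Big\}(\delta^{\rm GB}-\alpha_*).
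$$

Translating $X$, $\theta$ and both estimators by $-\alpha_*$ preserves the risks, so all proofs take $\alpha_*=0$.

Section 2 proves that $\delta^{\rm SH}$ dominates $\delta^{\rm GB}$ when $p\ge3$ and $0<a\le2(p-2)$. As in [16], the Stein identity is combined with a formula for the trace of the posterior covariance matrix $V$ and with the bound $V\preceq I_p$. The simplification lies in how these two facts are obtained.

In [16], the trace formula comes from the divergence theorem on the cone. Here it comes from rescaling the variable of integration. The bound is the longest part of the argument in [16]. It uses a representation of $\delta^{\rm GB}$ through $\mathbf R$, an identity for the sum of its coordinates, an inequality of Karlin and Rinott [10], and three cases involving a rotation and an added dimension. All of this is replaced here by a comparison of the lengths of three intervals. That device is classical. The bound is a case of Prékopa's theorem [13] (see also Brascamp and Lieb [2] and Kanter and Proppe [9]), and the level-set argument, which we give in full, goes back to Henstock and Macbeath [8] and to [2]; see Gardner [6].

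The proof also settles two points that are not discussed in [16]: the integrability of the shrinkage term, and strict improvement at $a=2(p-2)$. It avoids a step of the original argument that fails for some cones (Remark 2.1).

Sections 3 and 4 are not needed for the dominance theorem. They show briefly that the same two lemmas give the remaining parts of the Stein phenomenon under (K), namely minimaxity for all $p$ and admissibility for $p\le2$.

## 2. Inadmissibility

We first fix the notation. Let

$$
m(x)=\int_K\phi(\xi-x)\,{\rm d}\xi,\qquad
\psi(x)=\log\int_Ke^{x^\top\xi}\phi(\xi)\,{\rm d}\xi=\log m(x)+\|x\|^2/2 .
$$

Write $E[\,\cdot\mid x]$ for expectation under the posterior density $1_K(\xi)\phi(\xi-x)/m(x)$. Denote its mean by $d=d(x)=\delta^{\rm GB}(x)$ and its covariance matrix by $V=V(x)$. Gaussian decay permits differentiation under the integral sign, which gives

$$
d=\nabla\psi,\qquad V=\nabla^2\psi=I_p+\nabla^2\log m. \tag{2.1}
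$$

We use the Stein identity [15] only in its elementary form: if $h:\mathbb R^p\to\mathbb R^p$ has bounded continuous first derivatives, integration by parts gives $E_\theta[(X-\theta)^\top h(X)]=E_\theta[\operatorname{div}h(X)]$.

The first lemma holds because $K$ is a cone, and the second because $K$ is convex.

**Lemma 2.1.** *Under* (K) *with $\alpha_*=0$, we have $\operatorname{tr}V+d^\top(d-x)=p$ for every $x$.*

**Proof.** For $t>0$ we have $tK=K$, so $\int_K\phi(t\xi-x)\,{\rm d}\xi=t^{-p}m(x)$. Differentiating at $t=1$ gives $E[\xi^\top(\xi-x)\mid x]=p$, which is the assertion. □

**Lemma 2.2.** *Under* (K), *we have $0\preceq V\preceq I_p$ for every $x$. In particular, $d$ is $1$-Lipschitz.*

**Proof.** By (2.1), it suffices to show that $m$ is log-concave. The function $1_K(\xi)\phi(\xi-x)$ is log-concave in $(x,\xi)$, and $m$ is obtained by integrating out $\xi_1,\dots,\xi_p$ in turn. Every function arising on the way is bounded by $1$. Hence we need only show that $F(y)=\int_{\mathbb R}f(y,t)\,{\rm d}t$ is log-concave when $f\ge0$ is bounded, log-concave and integrable in $t$.

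Take $y_0,y_1$ with $F(y_0)F(y_1)>0$, and let $0<\lambda<1$. Put $c_i=\sup_tf(y_i,t)$ for $i=0,1$, and set $y_\lambda=(1-\lambda)y_0+\lambda y_1$ and $c_\lambda=c_0^{1-\lambda}c_1^\lambda$. For $0<u<1$, the sets

$$
J_i(u)=\{t\mid f(y_i,t)>uc_i\},\qquad i=0,\lambda,1,
$$

are intervals, and $J_0(u)$ and $J_1(u)$ are nonempty. Log-concavity gives $J_\lambda(u)\supset(1-\lambda)J_0(u)+\lambda J_1(u)$, so the lengths satisfy $|J_\lambda(u)|\ge(1-\lambda)|J_0(u)|+\lambda|J_1(u)|$. Integrating in $u$ and using the arithmetic–geometric mean inequality, we get

$$
\frac{F(y_\lambda)}{c_\lambda}\ge\int_0^1|J_\lambda(u)|\,{\rm d}u
\ge(1-\lambda)\frac{F(y_0)}{c_0}+\lambda\frac{F(y_1)}{c_1}
\ge\frac{F(y_0)^{1-\lambda}F(y_1)^\lambda}{c_\lambda}.\qquad\square
$$

**Theorem 2.1.** *Assume* (K), *$p\ge3$ and $0<a\le2(p-2)$. Then*

$$
R(\theta,\delta^{\rm SH})<R(\theta,\delta^{\rm GB})<\infty\qquad\text{for every }\theta\in\mathbb R^p .
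$$

*In particular, $\delta^{\rm SH}$ dominates $\delta^{\rm GB}$ on $P$.*

**Proof.** Since $K\ne\mathbb R^p$, there is an $r\ne0$ with $r^\top\xi\le0$ on $K$; in the polyhedral case, take a row of $\mathbf R$. The inequality is strict almost everywhere on $K$. Thus $r^\top d<0$, and $d$ never vanishes. The risk of $d$ is finite because $d$ is Lipschitz.

For $\varepsilon>0$, put $s=\|d\|^2+\varepsilon$ and $h=d/s$, as in Stein's original estimator [14]. By Lemma 2.2, $h$ has bounded derivatives, and $\operatorname{div}h=(\operatorname{tr}V)/s-2d^\top Vd/s^2$. The Stein identity and Lemma 2.1 give

$$
E_\theta[(d-\theta)^\top h]=E_\theta[(d-X)^\top h+\operatorname{div}h]
=E_\theta\Big[\frac ps-\frac{2d^\top Vd}{s^2}\Big].
$$

Expanding $\|d-ah-\theta\|^2$, we obtain

$$
R(\theta,d)=E_\theta\big[\|d-ah-\theta\|^2+G_\varepsilon\big],\qquad
G_\varepsilon=\frac as\Big\{2p-\frac{4d^\top Vd+a\|d\|^2}s\Big\}.
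$$

By Lemma 2.2, the expression in braces is at least $2p-4-a\ge0$. Letting $\varepsilon\downarrow0$, Fatou's lemma yields

$$
R(\theta,\delta^{\rm GB})\ge R(\theta,\delta^{\rm SH})+E_\theta[G_0].
$$

The function $G_0$ is continuous and nonnegative, so it remains to exclude $G_0\equiv0$. In that case $d^\top(I_p-V)d\equiv0$, and hence $Vd\equiv d$ because $I_p-V\succeq0$. By (2.1), $\|d\|^2/2$ and $\psi$ then have the same gradient, so $\psi$ is bounded below. But dominated convergence shows that $\psi(tr)\to-\infty$ as $t\to\infty$, a contradiction. □

Two remarks complete the comparison with [16].

**Remark 2.1.** The proof of Lemma 3.4 in [16] asserts that the off-diagonal entries of $V$ are nonnegative whenever each row of $\mathbf R$ sums to zero. This can fail, because the appeal to [10] requires a domain closed under coordinatewise maxima and minima. Take $p=3$, $\alpha=0$ and $\mathbf R=(-1,2,-1)$, which is restriction (F) of [16]. At $x=0$, the posterior is half-normal along $-\mathbf R^\top$ and standard normal in the orthogonal directions. Therefore $V(0)=I_3-\mathbf R^\top\mathbf R/(3\pi)$, and $V_{13}(0)=-1/(3\pi)<0$. The statement of that lemma remains true, by Lemma 2.2.

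**Remark 2.2.** Let $X\sim\mathcal N_p(\theta,\Sigma)$ with $\Sigma$ known and positive definite. Theorem 2.1 still holds if $\|u\|^2$ is replaced by $u^\top\Sigma^{-1}u$ both in the loss and in $\delta^{\rm SH}$, since multiplication by $\Sigma^{-1/2}$ preserves (K).

## 3. Minimaxity

The next result is known from [7,12,16]. Lemma 2.1 gives Hartigan's risk bound for cones directly, and the lower bound uses the translation idea of [12]. Note first that $m(x)=\Pr(x+Z\in K)$ for $Z\sim\mathcal N_p(0,I_p)$. Since $K+K\subset K$, it follows that

$$
m(x+\theta)\ge m(x)\qquad\text{for }x\in\mathbb R^p,\ \theta\in K. \tag{3.1}
$$

**Theorem 3.1.** *Under* (K), *$\delta^{\rm GB}$ is minimax on $P$ for every $p\ge1$.*

**Proof.** For $\theta\in K$, the Stein identity, Lemma 2.1 and (3.1) give

$$
R(\theta,d)=E_\theta[\operatorname{tr}V+(d-\theta)^\top(d-X)]=p-E_\theta[\theta^\top\nabla\log m(X)]\le p .
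$$

For an interior point $v$ of $K$, the sets $K_n=K-nv$ increase to $\mathbb R^p$. By translation, they all have the same minimax risk $\rho$. If $\pi_\tau$ is the $\mathcal N_p(0,\tau I_p)$ density, then

$$
\rho\ge\int\Big\{\min_b\int_{K_n}\|b-\theta\|^2\phi(x-\theta)\pi_\tau(\theta)\,{\rm d}\theta\Big\}{\rm d}x .
$$

The minimum is a continuous function of the moments of orders $0$, $1$ and $2$ of $\phi(x-\theta)\pi_\tau(\theta)$ over $K_n$. It therefore converges to the corresponding minimum with $\mathbb R^p$ in place of $K_n$. By Fatou's lemma, $\rho$ is at least the unrestricted Bayes risk $p\tau/(1+\tau)$. Letting $\tau\to\infty$ gives $\rho\ge p$. □

## 4. Admissibility

For $p=2$, admissibility is treated in [16] for the positive orthant and the simple order. The question falls within the general theory of Brown [3], but Lemma 2.2 allows a direct proof under (K). We use Blyth's method [1] with the priors of Brown and Hwang [4], and bound the excess Bayes risk by squared increments in the spirit of Eaton [5].

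**Theorem 4.1.** *Under* (K), *$\delta^{\rm GB}$ is admissible on $P$ for $p\le2$.*

**Proof.** For $k\ge2$, let $w_k(\theta)$ equal $1$ for $\|\theta\|\le1$ and $\max\{0,1-\log\|\theta\|/\log k\}$ otherwise. Since $p\le2$, we have $\int\|\nabla w_k\|^2\to0$. Write $w=w_k(\xi)$ and $\bar w=E[w\mid x]$. Against the finite prior $w_k^21_K$, the integrated risk of $d$ exceeds that of the Bayes estimator by

$$
\Delta_k=\int Q(x)m(x)\,{\rm d}x,\qquad Q(x)=\frac{\|E[(\xi-d)w^2\mid x]\|^2}{E[w^2\mid x]} .
$$

In the numerator, $w^2$ may be replaced by $(w-\bar w)(w+\bar w)$. The Schwarz inequality and $E[(w+\bar w)^2\mid x]\le4E[w^2\mid x]$ then give the first inequality in

$$
Q(x)\le4E[\|\xi-d\|^2(w-\bar w)^2\mid x]\le8E[(\|\xi-d\|^2+p)D^2\mid x],
$$

where $D=w_k(\xi)-w_k(x)$. The second follows from $(w-\bar w)^2\le2D^2+2E[D^2\mid x]$ and $\operatorname{tr}V\le p$.

For $\xi\in K$, (3.1) gives $\|d(\xi)-\xi\|=\|\nabla m(\xi)\|/m(\xi)\le c$, where $c=\sqrt p/m(0)$. Hence $\|\xi-d(x)\|\le\|x-\xi\|+c$ by Lemma 2.2. Substituting $z=x-\xi$ and using $\int\{w_k(\xi+z)-w_k(\xi)\}^2\,{\rm d}\xi\le\|z\|^2\int\|\nabla w_k\|^2$, we get

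$$
\Delta_k\le8\int\{(\|z\|+c)^2+p\}\|z\|^2\phi(z)\,{\rm d}z\cdot\int\|\nabla w_k\|^2\longrightarrow0 .
$$

Now suppose that $R(\theta,\delta)\le R(\theta,d)$ on $K$. Then $(\delta+d)/2$ has risk at most $R(\theta,d)-E_\theta\|\delta-d\|^2/4$ there. Therefore

$$
\int_{\theta\in K,\ \|\theta\|\le1}E_\theta\|\delta-d\|^2\,{\rm d}\theta\le4\Delta_k\longrightarrow0,
$$

and $\delta=d$ almost everywhere. □
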